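\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Occam's Razor over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tromp and Vit\'anyi asked in which models of real computation Occam's razor theorem holds when every real number counts as one symbol. For unit-cost machines with any finite set of smooth instructions, we show that it holds if and only if the instructions generate an o-minimal structure. Specifically: (i) In every o-minimal model, an algorithm that fits all samples of one size $m$ with fewer than $\lfloor m/2\rfloor$ symbols yields a pac-algorithm, and also an algorithm that fits samples of all sizes with a constant number of symbols. (ii) In every other smooth model, some class that is not learnable has a polynomial-time Occam algorithm using $O(m^\alpha)$ symbols, for every $\alpha>0$. For the standard real machine we also determine the constant in the sample complexity, which is necessarily exponential.
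\end{abstract}

\section{Introduction}

Occam's razor theorem \cite{BEHW87} turns compression into learning. If an algorithm fits every sample of $m$ examples with a hypothesis of $pm^\alpha$ bits, where $\alpha<1$, then it pac-learns from
\begin{equation}\label{discrete}
O\Big(\frac1\epsilon\log\frac1\delta+\Big(\frac p\epsilon\Big)^{1/(1-\alpha)}\Big)
\end{equation}
examples. Nothing else about the target concepts needs to be known. The proof counts the short hypotheses, so it breaks down when a hypothesis may contain real numbers, as Board and Pitt \cite{BP} observed. Li, Tromp and Vit\'anyi \cite{LTV} made this their main open question. Suppose that samples in Euclidean space can be fitted with $m^\alpha$ symbols, each an arbitrary real. Which conditions on the model of computation make this imply some form of learning?

The known approach bounds the VC dimension of the short hypotheses \cite{BEHW89}. For hypotheses with $k$ real symbols, evaluated by $t$ arithmetic operations and comparisons, Goldberg and Jerrum \cite{GJ} proved
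\begin{equation}\label{gj}
\mathrm{VCdim}=O(kt).
\end{equation}
With evaluation time $t=k^b$ this gives a razor for $\alpha<1/(b+1)$. The bounds of Karpinski and Macintyre \cite{KM} give a smaller range when exponentiation is allowed. In a general o-minimal model the VC dimension is finite for each $k$ \cite{Las}; see \cite{Kra} for recent applications. Finiteness alone gives no razor, because $k$ grows with $m$.

This approach cannot be pushed much further. A real machine can pack many bits into one symbol. For instance, neural networks memorize $m$ well-separated examples with about $\sqrt m$ weights \cite{VYS}. An Occam algorithm over the reals may therefore return a hypothesis that is wrong almost everywhere, however large the sample (Remark~\ref{useless}).

We show that compression nevertheless implies learning, and we identify the condition on the model. A model is \emph{o-minimal} if every subset of the line that is first-order definable from its instructions is a finite union of points and intervals. Our main result, Theorem~\ref{main}, is:
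\begin{quote}
\emph{For real machines with smooth instructions, Occam's razor theorem holds if and only if the model is o-minimal.}
\end{quote}
Sufficiency needs no smoothness. It covers machines with roots, exponentials and logarithms, all $\alpha<1$, and all bounds on the evaluation time. It also gives more than the discrete theorem, in two respects. First, the exponent $1/(1-\alpha)$ of (\ref{discrete}) disappears, and the sample complexity is
\begin{equation}\label{new}
O\Big(\frac1\epsilon\Big(D\log\frac1\epsilon+\log\frac1\delta\Big)\Big)
\end{equation}
for a constant $D$. Second, sublinear compression can always be improved to constant length. The price is that $D$ can be exponential in the dimension and the evaluation time. Theorem~\ref{constant} gives upper and lower bounds on $D$ that match up to a constant in the exponent.

The closest earlier results concern memorization. Sontag \cite{Son} showed that a definable family with $k$ parameters cannot shatter all sets of $2k+2$ points in general position. Siegel \cite{Sie} proved a quantitative version for piecewise polynomial networks, using a grid on the line. In our terms, they show that certain classes of all labelings cannot be compressed. We obtain Sontag's threshold for \emph{every} class of infinite VC dimension, together with a learning algorithm and a converse.

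\medskip\noindent
{\bf Discussion of Result and Technique:}
The learner never runs the Occam algorithm on a large sample. It runs it on $k+1$ pairs, each made of a positive and a negative example. With $k$ real symbols one can cut out only $O(N^k)$ subsets of $N$ pairs; bit packing affects the constant but not the exponent. So the hypothesis must often separate further pairs that it was not shown, and we amplify this weak guarantee.

Counting sets of pairs against sign patterns occurs in \cite{Sie}. The existence of boundedly many hypotheses that separate all pairs can also be deduced from Matou\v{s}ek's $(p,q)$-theorem \cite{Mat}, which follows the scheme of Alon and Kleitman and was used in model theory in \cite{CS}. We give a direct proof because we need an algorithm and explicit constants. It uses reweighting as in \cite{BG}, and sampling in the dual class as in \cite{MY}.

For the converse we start from Wilkie's theorem of the complement \cite{Wil}. By the classical device of counting critical points, a smooth model that is not o-minimal computes a map with arbitrarily many regular zeros. We use this map to run a stack, as in \cite{SS}, but over an alphabet of unbounded size and at a cost that does not depend on that size.

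\section{Occam's Razor}

Logarithms are binary. We use the usual notions of pac-learning and VC dimension \cite{BEHW89}.

\begin{definition}
An \emph{instruction set} $F$ is a finite set of total real functions of finitely many real variables. An \emph{$F$-machine} is a Blum--Shub--Smale machine \cite{BSS} that performs $+,-,\times,/$, comparisons and the functions of $F$ at unit cost. It may contain finitely many real constants and may toss fair coins. We set $x/0=0$.

A set is \emph{definable} if it is first-order definable, with real parameters, in $(\R,<,+,\times,F)$. We call $F$ \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals, and \emph{smooth} if its members are $C^\infty$.
\end{definition}

The empty set is o-minimal. So is every set of total Pfaffian functions, such as $\exp$, $\arctan$ and the error function \cite{Wil}. Adding definable functions, such as roots and logarithms, preserves o-minimality. The set $\{\sin\}$ is not o-minimal.

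\begin{definition}
A \emph{representation} is a finite string $r$ of reals, and $|r|$ is its length. A \emph{representation system} on $\R^n$ is a deterministic $F$-machine that, given $r$ and $x\in\R^n$, accepts or rejects in a number of steps bounded by a function of $|r|$. The set of accepted $x$ is $c(r)$. The system is \emph{polynomial} if the time bound is a polynomial.
\end{definition}

A \emph{concept class} $C$ is any family of Borel subsets of $\R^n$. A \emph{sample} of $C$ is a finite sequence of points, repetitions allowed, labeled by membership in one concept of $C$. As in the discrete razor, we do not assume that the concepts have short representations. If the targets are graded by a size $s$, take $C$ to be those of size at most $s$.

\begin{definition}
An \emph{Occam algorithm} for $C$ with length bound $\ell(m)=o(m)$ consists of a representation system and an $F$-machine. Given any sample of $C$ with $m$ examples, the machine runs in time bounded by a function of $m$. With probability at least $1/2$ it returns a representation of length at most $\ell(m)$ that is consistent with the sample.
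\end{definition}

\begin{definition}
A \emph{pac-algorithm} for $C$ consists of a representation system and an $F$-machine. Given $\epsilon,\delta$ and random examples, the machine runs in time bounded by a function of $\epsilon,\delta$. For every target in $C$ and every distribution, it returns with probability at least $1-\delta$ a representation whose error is at most $\epsilon$.
\end{definition}

For a family $H$ of sets, $\Pi(N)$ denotes the largest number of distinct intersections, or \emph{traces}, of its members with a set of at most $N$ points. Any $q$ members of $H$ partition the space into \emph{cells} of points with the same memberships. The largest number of nonempty cells is $\Pi^*(q)$. We need two known facts. The first is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski.

\begin{fact}[{\cite[Theorem 1.1]{ADHMS}}]\label{density}
Let $F$ be o-minimal and let $\varphi(x,\theta)$ be a formula with $x\in\R^n$ and $\theta\in\R^k$. The family of sets $\{x:\varphi(x,\theta)\}$ has $\Pi(N)=O(N^k)$. By exchanging $x$ and $\theta$, it also has $\Pi^*(q)=O(q^n)$.
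\end{fact}

Both bounds persist for a finite union of such families with at most $k$ parameters each. For the first, add the bounds. For the second, write the union as one family with an extra parameter. A computation of bounded length unfolds into a formula. Hence, for o-minimal $F$, the bounds hold for the family
\[
H_k=\{c(r):|r|\le k\}
\]
of any representation system.

\begin{fact}[\cite{HW,BEHW89}]\label{net}
Consider a well-behaved family of events with trace function $\Pi$, and let $q\ge8/\epsilon$. The probability that $q$ independent random points miss some event of probability greater than $\epsilon$ is at most $2\Pi(2q)2^{-\epsilon q/2}$. Consequently, an algorithm that returns a consistent hypothesis from a well-behaved family of VC dimension $D$ pac-learns with sample complexity (\ref{new}).
\end{fact}

``Well-behaved'' is the measurability condition of \cite{BEHW89}. It holds on finite spaces and for families with a Borel parametrization. The latter include the definable families of an o-minimal model.

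Our first theorem is the razor. It needs compression at only one sample size, so it applies to every Occam algorithm.

\begin{theorem}\label{razor}
Let $F$ be o-minimal, and fix a representation system and integers $m$ and $k<\lfloor m/2\rfloor$. Suppose an $F$-machine $A$ runs in bounded time and, on every sample of $C$ with $m$ examples, returns with probability at least $1/2$ a consistent representation of length at most $k$. Then:
\begin{enumerate}
\item[(a)] $C$ has a polynomial-time Occam algorithm with a constant length bound.
\item[(b)] $C$ has a pac-algorithm with sample complexity (\ref{new}), for some constant $D$, and running time polynomial in $1/\epsilon$ and $\log(1/\delta)$.
\end{enumerate}
Both algorithms return unions of intersections of a bounded number of hypotheses produced by $A$.
\end{theorem}

A \emph{pair} of a sample $S$ is an ordered pair $(x,y)$ of a positive example $x$ and a negative example $y$. A set $h$ \emph{separates} the pair if $x\in h$ and $y\notin h$. For a distribution $\mu$ on the pairs, $\mu(h)$ is the probability that $h$ separates a random pair. The next two lemmas hold for an arbitrary family $H$.

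\begin{lemma}\label{weak}
Suppose a randomized procedure, given any $j$ pairs of $S$, returns with probability at least $1/2$ a member of $H$ that separates all of them. Let $N$ satisfy
\begin{equation}\label{chooseN}
\binom Nj\ge 8\,\Pi(2N).
\end{equation}
Let $\mu$ be any distribution on the pairs of $S$. On $j$ independent pairs from $\mu$, the procedure returns an $h\in H$ with $\mu(h)\ge1/(2N)$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Call a run \emph{successful} if it returns an $h\in H$ that separates its $j$ pairs. Let $\beta$ be the probability that a run on random pairs is successful and has $\mu(h)<1/(2N)$. It suffices to show that $\beta\le1/4$.

Draw $N$ independent pairs from $\mu$. For every $j$-element set $I\subseteq\{1,\dots,N\}$, run the procedure with fresh coins on the pairs indexed by $I$, in increasing order, and call the result $h_I$. Say that $I$ is \emph{isolated} if this run is successful and $h_I$ separates no pair with index outside $I$. The pairs outside $I$ are independent of the run. By the union bound, $I$ is therefore isolated with probability at least
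\[
\beta\Big(1-\frac{N-j}{2N}\Big)\ge\frac\beta2 .
\]
An isolated $I$ is determined by the trace of $h_I$ on the at most $2N$ points drawn. So at most $\Pi(2N)$ sets are isolated. Taking expectations gives $\frac\beta2\binom Nj\le\Pi(2N)$, and hence $\beta\le1/4$.
\end{proof}

\begin{lemma}\label{cover}
Let $S$ have $M$ examples and at least one pair. Suppose a procedure supplies, for any distribution $\mu$ on the pairs, an $h\in H$ with $\mu(h)\ge\eta>0$. Let $q$ satisfy
\begin{equation}\label{chooseq}
q\ge\frac{32}{\eta}\log\big(2\,\Pi^*(2q)\big).
\end{equation}
Then $T=\lceil(8/\eta)\ln M\rceil$ calls suffice to find $q$ members of $H$ such that each pair is separated by one of them.
\end{lemma}

\begin{proof}
Give every pair weight $1$. In round $i=1,\dots,T$, call the procedure on the normalized weights to get $h_i$. Then halve the weights of the pairs that $h_i$ separates. There are fewer than $M^2$ pairs, so the final total weight is less than $M^2e^{-\eta T/2}$. A pair that is separated in $u$ rounds has final weight $2^{-u}$. Hence
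\[
u\ge u\ln2>\frac{\eta T}2-2\ln M\ge\frac{\eta T}4 .
\]

Put the uniform distribution on $\{1,\dots,T\}$. To each pair $(x,y)$ associate the event $\{i:x\in h_i,\ y\notin h_i\}$, which has probability greater than $\eta/4$. Its trace on $2q$ given indices is determined by the cells of $x$ and $y$ with respect to those hypotheses. So there are at most $\Pi^*(2q)^2$ traces. By Fact~\ref{net} and (\ref{chooseq}), $q$ random indices miss one of these events with probability at most
\[
2\,\Pi^*(2q)^2\,2^{-\eta q/8}\le\tfrac12 .
\]
Draw $q$ indices, and repeat until they meet every event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{razor}]
Take $H=H_k$ and $j=k+1$, so that $2j\le m$. Any $j$ pairs can be padded by repetition to $m$ examples. Thus $A$ provides the procedure of Lemma~\ref{weak}. Since $\Pi(2N)=O(N^k)$, some $N$ satisfies (\ref{chooseN}). Put $\eta=1/(2N)$. Since $\Pi^*$ grows polynomially, some $q$ satisfies (\ref{chooseq}). The constants $N$ and $q$ do not depend on the sample or on the target.

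Let $S$ be a sample of $C$ with $M$ examples. If it has no pair, return $\emptyset$ or $\R^n$, whichever is consistent. Otherwise apply Lemma~\ref{cover}. To answer a call, run $A$ on random pairs until it returns an $r$ with $|r|\le k$ and $\mu(c(r))\ge\eta$. This condition can be tested, and by Lemma~\ref{weak} the expected number of runs is at most $4$. From the resulting $h_1,\dots,h_q$ form
\[
g=\bigcup_{x\text{ positive in }S}\ \ \bigcap_{i:\,x\in h_i}h_i .
\]
The set $g$ contains every positive example. It excludes every negative example $y$, because for each positive $x$ some $h_i$ separates $(x,y)$. At most $\Pi^*(q)$ distinct index sets occur in the union. So $g$ is described by $q$ strings of length at most $k$ and a table of bounded size, and it can be evaluated in bounded time.

The construction takes expected time polynomial in $M$. The weights are powers of two, so they can be sampled with fair coins. Stopping at twice the bound on the expected time proves (a).

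The output lies in the definable family $U$ of all unions of cells of $q$ members of $H$. If $U$ shatters $D$ points, then
\begin{equation}\label{boundD}
2^D\le\Pi(D)^q\,2^{\Pi^*(q)} .
\end{equation}
The right side grows polynomially in $D$, so $U$ has finite VC dimension. For (b), draw the number of examples given by Fact~\ref{net} for confidence $1-\delta/2$. Run the algorithm of (a) on them $\lceil\log(2/\delta)\rceil$ times, and return a consistent output if there is one.
\end{proof}

\begin{remark}\label{local}
The proof uses only the two bounds of Fact~\ref{density}. Hence any bounded number of additional bits in the representation is free. With this convention the threshold $\lfloor m/2\rfloor$ is exact: on the line, every sample is fitted by listing the points with the rarer label and adding one bit.

Moreover, $A$ is applied only to points of $S$, and the existence of $g$ does not require $A$ to be computable. Thus a finite labeled set is consistent with a member of $U$ whenever each of its subsets of at most $2j$ points is consistent with a member of $H$.
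\end{remark}

\begin{corollary}\label{gap}
Let $F$ be o-minimal, and fix a representation system. Let $\ell_C(m)$ be the least length that suffices to fit every sample of $C$ with $m$ examples. Then either $\ell_C(m)\ge\lfloor m/2\rfloor$ for all $m$, or all samples of $C$ can be fitted with constant length in some system. In the second case $C$ has finite VC dimension and every concept of $C$ is definable.
\end{corollary}

\begin{proof}
The alternative follows from Remark~\ref{local}. In the second case one definable family $\varphi(x,\theta)$ fits all samples of $C$, so its VC dimension bounds that of $C$. For $c\in C$, the conditions $\varphi(x,\theta)$ for $x\in c$ and $\neg\varphi(x,\theta)$ for $x\notin c$ are finitely satisfiable. They extend to a complete type $p(\theta)$ over $\R$. Marker and Steinhorn \cite{MaSt} proved that every type over an o-minimal structure on the real line is definable. This says that $\{x:\varphi(x,\theta)\in p\}$, which equals $c$, is definable.
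\end{proof}

The reverse of the razor also holds. Here the learner and the Occam algorithm may use different representation systems.

\begin{corollary}
If $F$ is o-minimal, then a class has a pac-algorithm if and only if it has an Occam algorithm.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{razor}. For the other, fix $\epsilon=1/4$ and $\delta=1/2$. The outputs of the pac-algorithm then lie in some $H_k$. Supply its examples by drawing a pair from $\mu$ and choosing one of the two points by a coin toss. A hypothesis with error at most $1/4$ has $\mu(h)\ge1/2$. Now apply Lemma~\ref{cover} and form $g$ as before.
\end{proof}

We turn to the models in which the razor fails. A zero of a map $\R^d\to\R^d$ is \emph{regular} if the map is $C^2$ near it and its Jacobian there is invertible.

\begin{definition}
An instruction set $F$ \emph{oscillates} if a deterministic $F$-machine computes, in a bounded number of steps, a map $G:\R^d\times\R^e\to\R^d$ such that for every $N$ some $G(\cdot,a)$ has at least $N$ regular zeros.
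\end{definition}

\begin{theorem}\label{failure}
If $F$ oscillates, then for some $n$ there is a class $C$ of finite subsets of $\R^n$ with the following properties. It has infinite VC dimension. For every $\alpha>0$ it has a deterministic Occam algorithm with length bound $O(m^\alpha)$ and running time $O(m^2)$, in a polynomial representation system.
\end{theorem}

\begin{proof}
We use the maximum norm and its operator norm. Fix $N$. Choose $a$ and distinct regular zeros $z_1,\dots,z_N$ of $G(\cdot,a)$, and write $G(x)$ for $G(x,a)$.

{\it Stage 1: The class.}
For an integer $L\ge2$ put $\rho=L^{-2}$. Let $B_i$ be the closed ball of radius $4\rho$ about $z_i$. Let $J_i$ be the matrix with columns $(G(z_i+\rho e_l)-G(z_i))/\rho$, where $e_1,\dots,e_d$ are the unit vectors. As $L\to\infty$, the matrix $J_i$ and the Jacobians $G'(x)$ for $x\in B_i$ all differ from the invertible matrix $G'(z_i)$ by $O(L^{-2})$. So we can fix $L$ such that $G$ is $C^2$ near every $B_i$ and, for all $i$ and all $x\in B_i$,
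\begin{equation}\label{L}
|x|\le L,\quad\|G'(x)\|\le L,\quad\|J_i^{-1}\|\le L,\quad\|\mathrm{Id}-J_i^{-1}G'(x)\|\le\frac1L .
\end{equation}
Put $X_N=\{(a,L,z_i):1\le i\le N\}\subseteq\R^n$, where $n=e+1+d$. Let $C$ consist of all subsets of $X_N$, for all $N$. Its VC dimension is infinite.

{\it Stage 2: The stack.}
The pop operation is $P(x)=L^5G(x)$, which is $L^6$-Lipschitz on each $B_i$. To push $z_i$ onto a state $w$ with $|w|\le L$, consider
\[
\Phi_{i,w}(x)=x-J_i^{-1}\big(G(x)-L^{-5}w\big).
\]
By (\ref{L}) this map is $(1/L)$-Lipschitz on $B_i$. Taking $w=0$ shows that $z_i$ is the only zero of $G$ in $B_i$. Also $|\Phi_{i,w}(z_i)-z_i|\le L^{-3}\le\rho/2$. So $\Phi_{i,w}$ maps the closed ball of radius $\rho$ about $z_i$ into itself, and its fixed point $x^*$ there satisfies $P(x^*)=w$. After $\kappa$ iterations from $z_i$ we reach a point $x$ with $|x-x^*|\le L^{-\kappa}\rho$. This point satisfies
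\begin{equation}\label{push}
|x-z_i|\le\rho,\qquad|P(x)-w|\le L^{4-\kappa}.
\end{equation}
A machine computes $x$ from $w$ and the example $(a,L,z_i)$ in $O(\kappa)$ steps. The constant does not depend on $N$.

{\it Stage 3: The Occam algorithm.}
If the sample has no positive example, return the empty string, which will represent $\emptyset$. Otherwise let the positive examples be $(a,L,z_{i_1}),\dots,(a,L,z_{i_p})$, and put $\kappa=7p+2$. Set $w_p=z_{i_p}$. For $s=p-1,\dots,1$, obtain $w_s$ by pushing $z_{i_s}$ onto $w_{s+1}$. This is allowed because $|w_{s+1}|\le L$ by (\ref{L}) and (\ref{push}).

Fix an integer $b\ge1/\alpha$. Return the string $(a,L,p,w_1)$ followed by $\lceil m^{1/b}\rceil$ zeros. The length is $O(m^\alpha)$ and the time is $O(m^2)$.

{\it Stage 4: The representation system.}
Given a string $r$ of this form and a point $(a',L',z)$, reject unless $(a',L')=(a,L)$ and $G(z,a)=0$. Otherwise compute $u_1=w_1$ and $u_{s+1}=P(u_s)$. Accept if $|u_s-z|\le2L^{-2}$ for some $s\le\min(p,|r|^b)$. On strings of any other form, reject. This takes time $O(|r|^b)$.

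It remains to check consistency. For the output of Stage 3 we have $p\le m\le|r|^b$. We claim that
\[
|u_s-w_s|\le L^{7s-\kappa}\le\rho\qquad(1\le s\le p).
\]
This is clear for $s=1$. If it holds for some $s<p$, then $u_s$ and $w_s$ both lie in $B_{i_s}$, and (\ref{push}) gives
\[
|u_{s+1}-w_{s+1}|\le L^6L^{7s-\kappa}+L^{4-\kappa}\le L^{7(s+1)-\kappa}.
\]
The claim implies $|u_s-z_{i_s}|\le2\rho$, so every positive example is accepted. Conversely, if $(a,L,z)$ is accepted, then $z$ is a zero of $G$ in some $B_{i_s}$, and so $z=z_{i_s}$. Thus $c(r)$ is exactly the set of positive examples.
\end{proof}

\begin{lemma}\label{osc}
A smooth instruction set that is not o-minimal oscillates.
\end{lemma}

\begin{proof}
Wilkie's theorem of the complement \cite{Wil} gives the following criterion for smooth $F$. Suppose that, for each quantifier-free formula $\varphi(x,y)$, the number of connected components of $\{x:\varphi(x,y)\}$ is bounded independently of $y$. Then $F$ is o-minimal.

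So some quantifier-free formula has no such bound. A \emph{term} is an expression built from variables, constants, $+,-,\times$ and $F$. Eliminate negations from the formula, and replace each inequality $f>0$ by $u^2f-1=0$ with a new variable $u$. Express conjunctions by sums of squares and disjunctions by products. This exhibits each of its sets as a projection of the zero set of one term. Projection does not increase the number of components. Hence there is a term $f(x,y)$, with $x\in\R^d$, such that for every $N$ some set $Z=\{x:f(x,y)=0\}$ has at least $N$ components.

Fix $N$ and such a $y$. By repeatedly splitting a disconnected piece, partition $Z$ into nonempty closed sets $Z_1,\dots,Z_N$. Let $B$ be an open Euclidean ball about the origin, of radius $R$, that meets all of them. Choose open sets $V_i\supseteq Z_i\cap\overline B$ with pairwise disjoint closures, and put $W_i=V_i\cap B$. Every boundary point of $W_i$ lies on $\partial B$ or in the compact set $\partial V_i\cap\overline B$, which misses $Z$. For large $\lambda$, the function
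\[
\psi(x)=\lambda f(x,y)^2+x_1^2+\dots+x_d^2
\]
is therefore at least $R^2$ on every $\partial W_i$. It is less than $R^2$ on the nonempty subset $Z_i\cap B$ of $W_i$.

It follows that, for all small $v\in\R^d$, the minimum of $\psi(x)-\langle v,x\rangle$ over each $\overline{W_i}$ is attained in $W_i$. By Sard's theorem we may take $v$ to be a regular value of $\nabla\psi$. Then $\nabla\psi-v$ has at least $N$ regular zeros.

The machine may be unable to compute derivatives, so we pass to differences. The map with components
\[
\int_0^1\partial_l\psi(x+\sigma\tau e_l)\,d\sigma-v_l\qquad(1\le l\le d)
\]
is smooth in $(x,\tau)$ and equals $\nabla\psi-v$ at $\tau=0$. By the implicit function theorem, it still has at least $N$ regular zeros in $x$ for small $\tau\ne0$. Multiplying it by $\tau$ gives
\[
G_l(x,a)=\psi(x+\tau e_l)-\psi(x)-\tau v_l,\qquad a=(y,\lambda,v,\tau).
\]
These are terms in $x$ and $a$ that do not depend on $N$.
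\end{proof}

\begin{theorem}\label{main}
For a smooth instruction set $F$ the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is o-minimal.
\item[(b)] Every class with an Occam algorithm has a pac-algorithm.
\item[(c)] For some $\alpha>0$, every class that has a deterministic polynomial-time Occam algorithm with length bound $O(m^\alpha)$, in a polynomial representation system, has finite VC dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{razor} shows that (a) implies (b). A pac-learnable class has finite VC dimension \cite{BEHW89}, so (b) implies (c). If (a) fails, then (c) fails by Lemma~\ref{osc} and Theorem~\ref{failure}.
\end{proof}

Continuity can replace smoothness if the model is closed under definitions.

\begin{corollary}\label{cont}
Let $F$ consist of continuous functions, and allow each machine to use any finitely many definable functions as further instructions. Then the equivalence of Theorem~\ref{main} still holds.
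\end{corollary}

\begin{proof}
Definable instructions preserve o-minimality, so only the implication from (c) to (a) needs proof. Miller and Speissegger \cite{MiSp} proved the following for expansions of the real field. If every definable open subset of $\R$ has finitely many components, then the structure generated by all definable open sets is o-minimal. The graphs of the functions in $F$ are closed, so here that structure has the same definable sets as the original one.

Hence, if (a) fails, some definable open $V\subseteq\R$ has infinitely many components. The definable function $G(x,a)=\mathrm{dist}(x,\R\setminus V)-a$ has a regular zero in every bounded component of length greater than $2a>0$. So Theorem~\ref{failure} applies.
\end{proof}

\noindent{\it Example.}
One might expect the razor to hold whenever every $H_k$ has finite VC dimension. This is false. Take the single instruction $E(x)=2^{\lfloor\log x\rfloor}$, with $E(x)=0$ for $x\le0$, which reads off the scale of a floating-point number. The real field with a predicate for the powers of two lacks the independence property \cite{GH}. So every definable family in this model has finite VC dimension \cite{Las}. But $x-\frac32E(x)$ has a regular zero at each $\frac32\cdot2^i$, and the razor fails by Theorem~\ref{failure}.

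\medskip
Finally we determine the constant $D$ for the standard machine, $F=\emptyset$. The lower bound uses bit packing in blocks, as in \cite{VYS}.

\begin{lemma}\label{pack}
Let $C$ be the class, on $\R^n$, of all subsets of $\{0,\dots,2^u-1\}^n$, and let $\beta\ge1$ be an integer. Every sample of $C$ with $m$ examples can be fitted, deterministically and in time polynomial in $m,n,u,\beta$, with $n+2+2\lceil m/\beta\rceil$ symbols. Evaluation takes $O(n+m/\beta+\beta(u+\log(nm)))$ steps.
\end{lemma}

\begin{proof}
Choose $a_1,\dots,a_n\in\{1,\dots,m^2\}$ in turn. At step $i$, ensure that $\sum_{l\le i}a_l(x_l-y_l)\ne0$ for every pair $(x,y)$ whose points differ in one of the first $i$ coordinates. Each of the fewer than $m^2$ pairs excludes at most one value of $a_i$. In the end $\langle a,x\rangle\ne\langle a,y\rangle$ for all pairs.

The keys $\langle a,x\rangle$ of the positive examples are integers of at most $w=u+\lceil\log(nm^2)\rceil$ bits. Sort the distinct keys and cut them into blocks of $\beta$, filling the last block by repetition. Store $a$, $w$ and $\beta$. For each block, store its least key and the integer obtained by concatenating its keys.

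On input $x$, the evaluator finds the last block whose least key is at most $\langle a,x\rangle$, and rejects if there is none. It extracts the bits of that block by doubling, comparison and subtraction. It accepts if one of the keys equals $\langle a,x\rangle$.
\end{proof}

\begin{theorem}\label{constant}
Let $F=\emptyset$ and $k\ge1$. Suppose that representations of length at most $k$ are evaluated on $\R^n$ within $t\ge\max(k,n)$ steps, and that they fit every sample of $C$ with $4k$ examples. Then $C$ has VC dimension $2^{O(nt)}$. If a machine finds these representations, then Theorem~\ref{razor} holds with $D=2^{O(nt)}$.

Conversely, there is a constant $\gamma$ such that, for all $k\ge2n+8$ and $t\ge\gamma k$, some class with these properties has VC dimension $2^{\Omega(nt)}$. All constants are absolute.
\end{theorem}

\begin{proof}
We count sign patterns as in \cite{GJ}. For fixed $x$ and $|r|$, the outcome of the evaluation is determined by the signs of $2^{O(t)}$ polynomials in $r$ of degree at most $2^t$. The same holds with the roles of $x$ and $r$ exchanged. By Warren's theorem, in the form given in \cite{GJ}, $Q$ polynomials of degree $\Delta$ in $k$ variables have at most $(O(Q\Delta))^k$ sign patterns. So for some integer constant $b$,
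\[
\Pi(N)\le(2^{bt}N)^k,\qquad\Pi^*(q)\le(2^{bt}q)^n .
\]

Follow the proof of Theorem~\ref{razor} with $j=2k$ and $N=64k^22^{bt}$. Condition (\ref{chooseN}) holds, since
\[
\binom N{2k}\ge\Big(\frac N{2k}\Big)^{2k}=(16\cdot2^{bt}N)^k\ge8\,\Pi(2N).
\]
As $k,n\le t$, we have $1/\eta=2N=2^{O(t)}$, and (\ref{chooseq}) holds with $q=2^{O(t)}$. Now (\ref{boundD}) gives $D\le qk(bt+\log D)+2^{O(nt)}$, so $D=2^{O(nt)}$.

For the converse, use Lemma~\ref{pack} with $m=4k$ and $\beta=16$. The length is at most $n+4+k/2\le k$, and evaluation takes $O(k+u)$ steps. A clock enforces this bound on malformed strings. We can therefore take $u=\Omega(t)$, and the class has VC dimension $2^{nu}$.
\end{proof}

In particular, consider length bound $m^\alpha p(n,s)$ for targets of size $s$, where $p$ and the evaluation time are polynomial. Taking $k=\lceil(4p)^{1/(1-\alpha)}\rceil$ gives (\ref{new}) with $D=2^{\mathrm{poly}(n,s)}$. No polynomial bound on $D$ is possible. Indeed, apply Lemma~\ref{pack} with $u=1$ and $\beta=\lceil m^{1-\alpha}\rceil$, and pad the output to its maximal length. This is a polynomial-time Occam algorithm, in a polynomial system and with $O(n+m^\alpha)$ symbols, for \emph{all} Boolean functions of $n$ variables.

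\begin{remark}\label{useless}
The learner of Theorem~\ref{razor} cannot be replaced by the Occam algorithm itself. Let the only concept be $[0,1)$. Return the union of those intervals $[i/m^2,(i+1)/m^2)$ that contain a positive example, with the indices $i$ packed in blocks of $\lceil\sqrt m\,\rceil$. This is an Occam algorithm with $O(\sqrt m)$ symbols. Under the uniform distribution on $[0,1)$ its error is at least $1-1/m$.
\end{remark}

\section{Applications}

The razor also gives lower bounds on the number of parameters needed to fit data. We give two for feedforward neural networks. A network computing $f$ represents the set $\{x:f(x)>0\}$, and biases are counted as weights.

\medskip\noindent
{\bf Application 1: The Size of an Interpolating Network.}

For a class $C$ on $\R^n$, let $W_C(m)$ be the least $W$ such that every sample of $C$ with $m$ examples is fitted by a ReLU network with at most $W$ weights. The depth and the architecture may depend on the sample. One always has $W_C(m)=O(m+n)$, by projecting the sample injectively to a line and interpolating. The memorization results of \cite{VYS} might suggest that some classes have an intermediate rate such as $\sqrt m$. None does.

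\begin{corollary}
For every class $C$, either $W_C$ is bounded or $W_C(m)\ge\lfloor m/2\rfloor$ for all $m$.
\end{corollary}

\begin{proof}
Suppose that $W=W_C(m)<\lfloor m/2\rfloor$. There are finitely many architectures with at most $W$ weights, and each gives a semialgebraic family with at most $W$ parameters. By Remark~\ref{local}, every sample of $C$ is fitted by a union of intersections of a bounded number of these networks. Unions and intersections correspond to maxima and minima of the outputs, which ReLU networks compute exactly.
\end{proof}

The same argument applies to every activation that is definable in an o-minimal model, including the sigmoid and GELU. For such networks, a class of infinite VC dimension needs at least $\lfloor m/2\rfloor$ weights at every sample size $m$.

\medskip\noindent
{\bf Application 2: Memorizing Separated Points.}

Fix a piecewise polynomial activation. Suppose that an architecture with $W$ weights shatters every set of $m$ points in the unit ball whose mutual distances are at least $\Delta$. Siegel \cite{Sie} proved that $W\ge m/6$ when $\Delta<e^{-cm^2}$, where $c$ depends on the activation. For piecewise linear activations he needs only $\Delta<e^{-cm}$. The weaker condition suffices for all piecewise polynomial activations.

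\begin{corollary}
There is a constant $c$, depending only on the activation, such that $\Delta<e^{-cm}$ implies $W>m/4$.
\end{corollary}

\begin{proof}
Suppose that $4W\le m$. Restrict the network to a coordinate axis. Let $X$ be a set of at least $1/\Delta$ points of the unit ball on this axis, spaced $\Delta$ apart. For $c\ge1$ we have $|X|\ge m$, so every labeling of at most $4W$ points of $X$ is fitted.

Apply the proof of Theorem~\ref{constant} with $n=1$, $k=W$ and $t=O(W)$. By Remark~\ref{local}, the family $U$ shatters $X$. Hence $1/\Delta\le2^{O(W)}\le2^{O(m)}$, which is a contradiction when $c$ is large.
\end{proof}

\section{Conclusions}

Over the reals, a short consistent hypothesis need not predict well. Yet in an o-minimal model the ability to find one for every sample implies learning, and among smooth models this happens only in the o-minimal ones.

Two questions remain. First, we proved necessity for smooth instructions, and for continuous instructions when the model is closed under definitions. Is there an exact condition for machines with arbitrary discontinuous instructions? Second, the exponential constant in Theorem~\ref{constant} comes from bit extraction, which here uses order comparisons. For machines that can only test equality, and for examples with rational coordinates, does a polynomial-time Occam algorithm give sample complexity polynomial in $n$ and $s$?

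\end{document}
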